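# Bias and Time Complexity of Adaptive Filtering under Nonlinear Model Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of an $r$-tap linear filter in the presence of a time-invariant nonlinear mismatch of memory $r$ and incremental $\ell^2$ gain at most $\delta$. Errors are measured in the $H^\infty$ norm. For an i.i.d. dither with mean zero and unit variance, the worst-case bias of the adaptive filter tends, as $r\to\infty$, to $\delta$ times the $L^2$ norm of the dither's Stein kernel. This factor equals one only for Gaussian dither. For a finite alphabet, the worst-case bias has order $\delta r^{1/4}$. We then consider all randomized and adaptive procedures whose inputs take $L+1$ equally spaced values in $[-1,1]$. With white Gaussian noise of variance $\sigma^2$ and $N\ge Cr\log r$ observations, their minimax error is

$$\delta+\delta\Big(\frac{r^2}{NL^2}\Big)^{1/4}+\sigma\Big(\frac rN\Big)^{1/2}$$

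up to a factor $O(\sqrt{\log r})$. Deterministic procedures need order $r^2/\log^3r$ observations to reach error $O(\delta)$, even with real-valued inputs and no noise.

**Key words.** adaptive filtering, model mismatch, dither, identification bias, time complexity

**AMS subject classifications.** 93E12, 93E11, 62L20, 62C20

## 1. Introduction

Linear adaptive filtering (AF) algorithms are routinely applied to plants that are only approximately linear, and the fitted model is then used for control. Fitzpatrick, Yin, and Wang [8] distinguished the nonlinear remainder, called model mismatch, from noise and from linear unmodeled dynamics. They asked how large a bias it produces, how much of it can be tolerated, and how the bias can be reduced. They located the limit point of the algorithm, studied stability around it, and proposed a small dither for regulation problems. Their filter length $r$ is fixed, and their bias reduction uses second derivatives of the mismatch.

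In robust control, one usually knows only a gain bound $\delta$ on the mismatch, and one needs a model that is accurate in $H^\infty$. No method can guarantee an error below $\delta$, because the mismatch may itself be linear. Does the AF algorithm stay near this limit when the filter is long? If it does not, can another algorithm do so, and how many observations does that take?

This paper answers these questions for time-invariant mismatch of memory $r$ and incremental gain $\delta$. For i.i.d. dither, we compute the limiting factor by which the AF algorithm amplifies the mismatch. It is $1$ for Gaussian dither, $\sqrt{6/5}$ for uniform dither, and infinite for every finite alphabet. A block version of the algorithm with Gaussian dither approaches the optimal error $\delta$ using blocks of length $O(r\log^2r)$.

We then determine, up to logarithms, the minimax error over all inputs of a given resolution and all estimators. The table gives the number of noise-free observations needed to guarantee error $K\delta$. Here $K$ is a sufficiently large constant, and the implied constants depend on $K$.

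| Input | Lower bound | Upper bound |
|---|---|---|
| i.i.d. symmetric binary, any estimator | $e^{cr}$ | not considered |
| best binary input | $r^2$ | $r^2$ |
| best deterministic real input | $r^2/\log^3r$ | $r^2$ |
| best input with $L+1$ equally spaced levels | $r+r^2/L^2$ | $(r+r^2/L^2)\log r$ |

Thus identification in nearly linear time requires both randomization and about $\frac12\log_2r$ bits of input resolution. Below that resolution, each additional bit divides the time by four, up to a logarithmic factor.

The special role of Gaussian inputs in linear approximation goes back to Bussgang [2]. Enqvist and Ljung [7] developed it for nonlinear FIR systems and showed that other inputs can make the fit sensitive to small nonlinearities. The Gaussian case of our bias bound is essentially this classical fact. The effect of the amplitude distribution has also been computed for particular model structures [17, 18]; see [12] for the general frequency-domain theory.

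The time complexity of identification has been studied for unknown bounded noise and for linear uncertainty [6, 11, 14, 19]. The closest of these works is [11], which gives quadratic bounds in $H^\infty$ for bounded noise. Randomized inputs were used against arbitrary exogenous noise in [10]. Finite-sample $H^\infty$ bounds for purely stochastic noise appear in [16], and misspecified finite sets of linear models are treated in [3]. A mismatch differs from an exogenous disturbance because it responds to the input. To our knowledge, the limiting bias formula, the resolution term in the minimax error, and the deterministic lower bound for time-invariant mismatch are new.

Section 2 formulates the problem and collects two lemmas. Section 3 treats the bias of the AF algorithm. Section 4 proves the minimax theorem, and section 5 treats deterministic inputs. Section 6 discusses regulation and the limits of the results.

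## 2. Preliminary considerations

### 2.1. The basic problem structure

Let $r\ge2$, and consider

$$y_n=\varphi_n'\theta_*+\Delta(\varphi_n)+\zeta_n,\qquad \varphi_n=\varphi_n(u)=(u_n,\dots,u_{n-r+1})'.\tag{2.1}$$

For $\theta\in\mathbb R^r$, put

$$G_\theta(\omega)=\sum_{k=0}^{r-1}\theta^{(k)}e^{-ik\omega},\qquad \|\theta\|_H=\max_\omega|G_\theta(\omega)|.$$

This is the norm of convolution by $\theta$ on $\ell^2(\mathbb Z)$. We assume the following.

**(A1)** The mismatch belongs to the class $\mathcal D(\delta)$ of functions $\Delta:\mathbb R^r\to\mathbb R$ such that

$$\sum_n|\Delta(\varphi_n(u))-\Delta(\varphi_n(\tilde u))|^2\le\delta^2\sum_n|u_n-\tilde u_n|^2\tag{2.2}$$

whenever $u$ and $\tilde u$ differ at finitely many times. It may depend on $\theta_*$, and it is fixed before any random input is drawn.

**(A2)** The $\zeta_n$ are i.i.d. $N(0,\sigma^2)$, where $\sigma\ge0$. They are independent of the random numbers used to generate the input.

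A controller designed for a model $\hat\theta$ faces a perturbation of incremental gain at most $\delta+\|\hat\theta-\theta_*\|_H$. This explains the choice of norm. A linear mismatch $\varphi'\eta$ belongs to $\mathcal D(\delta)$ exactly when $\|\eta\|_H\le\delta$. Hence the two systems $\theta_*=\pm\delta e_1$, $\Delta(\varphi)=\mp\delta e_1'\varphi$ produce identical data, and no error below $\delta$ can be guaranteed.

Throughout, $|\cdot|$ is the Euclidean norm, $[z]_T=\max(-T,\min(z,T))$, and $\operatorname{sd}$ is the standard deviation. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.2. A brief review of existing results

The AF algorithm is

$$\theta_{n+1}=\theta_n+\varepsilon\varphi_n(y_n-\varphi_n'\theta_n).$$

For bounded mixing signals, [8, Theorem 3.3] shows that as $\varepsilon\to0$ and $\varepsilon n\to\infty$ its iterates converge weakly to

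$$\theta_b=\theta_*+R^{-1}E[\varphi_0\Delta(\varphi_0)],\qquad R=E\varphi_0\varphi_0'.$$

This is also the population least squares fit. For i.i.d. inputs with mean zero and unit variance, we therefore define the *bias* as

$$b(\Delta)=E[\varphi_0\Delta(\varphi_0)].$$

The scheme of [8, section 6.3] uses the input $u_*+\tilde\varepsilon v_n$ near an operating point $u_*$ and adds an intercept to the regressor. For a standardized i.i.d. dither $v$, its slope estimate has bias $b(\tilde\Delta)$ relative to $\theta_*$, where $\tilde\Delta(x)=\Delta(u_*\mathbb 1+\tilde\varepsilon x)/\tilde\varepsilon$. The map $\Delta\mapsto\tilde\Delta$ is a bijection of $\mathcal D(\delta)$. The worst-case bias thus depends on neither the operating point nor the dither amplitude.

### 2.3. Auxiliary results

**LEMMA 2.1.**

(a) *If $\Delta\in\mathcal D(\delta)$ and $a$ is finitely supported, then $\sum_na_n\Delta(\varphi_n)$ is a $\delta|a|$-Lipschitz function of the inputs on which it depends.*

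(b) *For inputs with a common period, (2.2) holds with both sums taken over one period.*

(c) *If $f$ is $\Lambda$-Lipschitz on $\mathcal X\subset\mathbb R^r$, then $\delta f/(\Lambda\sqrt r)$ extends to a member of $\mathcal D(\delta)$.*

(d) *If $M\ge16r$ is even, then $\|\theta\|_H\le2\max_{1\le l<M/2}|G_\theta(2\pi l/M)|$.*

*Proof.* Part (a) follows from the Cauchy–Schwarz inequality. For (b), replace $u$ by $\tilde u$ on $t$ consecutive periods, divide (2.2) by $t$, and let $t\to\infty$.

For (c), extend $f$ by $\inf_{y\in\mathcal X}\{f(y)+\Lambda|x-y|\}$, and use $\sum_n|\varphi_n(u)-\varphi_n(\tilde u)|^2=r|u-\tilde u|^2$.

For (d), note that $|G_\theta|$ is even and that every $\omega\in[0,\pi]$ is within $2\pi/M$ of the grid. Bernstein's inequality $|G_\theta'|\le r\|\theta\|_H$ and the bound $2\pi r/M<1/2$ give the claim. □

**LEMMA 2.2.**

(a) *Let $X_1,\dots,X_n$ be independent, each taking values in a set of diameter at most $d$. If $f$ is $1$-Lipschitz, then $\operatorname{sd}f(X)\le d\,n^{1/4}$.*

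(b) *Let $\xi$ be a standard Gaussian vector. If $|f(x)-f(y)|\le A|x-y|+B|x-y|^{1/2}$, then $\operatorname{sd}f(\xi)\le A+B$.*

*Proof.* Suppose that $|f(x)-f(y)|\le\varrho(x,y)+\beta$ for a metric $\varrho$. Then $\tilde f(x)=\inf_y\{f(y)+\varrho(x,y)\}$ is $1$-Lipschitz for $\varrho$, and $f-\beta\le\tilde f\le f$. Thus $\operatorname{sd}f\le\operatorname{sd}\tilde f+\beta$.

In (a), let $H$ be the Hamming distance. Then

$$|f(x)-f(y)|\le d\sqrt{H(x,y)}\le\tfrac d2\big(n^{-1/4}H(x,y)+n^{1/4}\big).$$

The Efron–Stein inequality [1] gives $\operatorname{sd}\tilde f\le dn^{1/4}/2$.

In (b), take $\varrho(x,y)=(A+B/2)|x-y|$ and $\beta=B/2$, and apply the Gaussian Poincaré inequality $\operatorname{Var}\tilde f\le E|\nabla\tilde f|^2$. □

## 3. Bias under model mismatch

### 3.1. The amplification factor

Let the $u_n$ be i.i.d. with law $P$, mean zero, and unit variance. Define

$$\kappa_r(P)=\sup_{\Delta\in\mathcal D(1)}\|b(\Delta)\|_H.$$

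The worst-case bias over $\mathcal D(\delta)$ is then $\delta\kappa_r(P)$.

The zero-bias transform $P^*$ of $P$ [9] is the probability law with Lebesgue density $x\mapsto E[u_0\mathbf 1_{\{u_0>x\}}]$. By Fubini's theorem, every Lipschitz function $g$ satisfies

$$E[u_0g(u_0)]=\int g'\,dP^*.\tag{3.1}$$

If $P^*\ll P$, the derivative $\tau=dP^*/dP$ is the *Stein kernel* of $P$, and we set $\kappa(P)=\|\tau\|_{L^2(P)}$. Otherwise we set $\kappa(P)=\infty$. See [5] for Stein kernels and their variational description.

**THEOREM 3.1.** *Let $P$ have mean zero and unit variance.*

(a) *We have $1\le\kappa_r(P)\le\kappa(P)$ for every $r$, and $\kappa_r(P)\to\kappa(P)$ as $r\to\infty$.*

(b) *We have $\kappa(P)=1$ if and only if $P$ is Gaussian.*

(c) *If $P$ has finite support, there are $c_P,C_P>0$ such that $c_Pr^{1/4}\le\kappa_r(P)\le C_Pr^{1/4}$.*

*Proof.* Linear mismatch shows that $\kappa_r\ge1$.

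*Step 1: upper bounds.* Let $\Delta\in\mathcal D(1)$. By independence, $\mathcal C_{ni}=E[\Delta(\varphi_n)u_i]$ is the matrix of convolution by $b(\Delta)$. Take finitely supported unit vectors $a$ and $x$, and put $f=\sum_na_n\Delta(\varphi_n)$. Then $f$ is $1$-Lipschitz, and

$$a'\mathcal Cx=E\Big[f\sum_ix_iu_i\Big].$$

Suppose that $\kappa(P)<\infty$. For any smooth $1$-Lipschitz $f$, applying (3.1) in each coordinate gives

$$E\Big[f\sum_ix_iu_i\Big]=E\sum_ix_i\tau(u_i)\partial_if\le E\Big(\sum_ix_i^2\tau(u_i)^2\Big)^{1/2}\le\kappa(P).$$

Mollification extends the bound to all $1$-Lipschitz $f$. Hence $\kappa_r\le\kappa(P)$.

Now suppose that the support of $P$ has diameter $d<\infty$. If $a$ is supported on $r$ consecutive times, then $f$ depends on at most $2r$ inputs. Lemma 2.2(a) gives $a'\mathcal Cx\le\operatorname{sd}f\le d(2r)^{1/4}$. Split $\mathcal C$ into groups of $r$ consecutive rows. Each column has nonzero entries in at most two groups, so $\|\mathcal C\|\le\sqrt2\,d(2r)^{1/4}$. This is the upper bound in (c).

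*Step 2: lower bound in (a).* Put $S=r^{-1/2}\sum_{k=0}^{r-1}u_{-k}$. Let $f$ be $\Lambda$-Lipschitz on $\mathbb R^r$. Applying Lemma 2.1(c) and evaluating the bias at $\omega=0$, we obtain

$$\kappa_r\ge E[f(\varphi_0)S]/\Lambda.\tag{3.2}$$

Take $\psi\in C_c^\infty(\mathbb R)$, a primitive $g$ of $\psi$ with $Eg(u_0)=0$, and a number $s>\|\psi\|_{L^2(P)}$. Define

$$f_0(x)=r^{-1/2}\sum_ig(x_i),\qquad \mathcal X_r=\Big\{x:r^{-1}\sum_i\psi(x_i)^2\le s^2\Big\}.$$

The law of large numbers gives $\Pr(\varphi_0\in\mathcal X_r)\to1$. For $x,y\in\mathcal X_r$, Taylor's formula gives

$$|f_0(x)-f_0(y)|\le s|x-y|+\frac{\|\psi'\|_\infty}{2\sqrt r}|x-y|^2.$$

Fix $T>0$. Use this estimate when $|x-y|\le2T/s$, and use the bound $2T$ otherwise. It follows that $[f_0]_T$ is Lipschitz on $\mathcal X_r$ with constant $s+\|\psi'\|_\infty T/(s\sqrt r)$. Extend it with the same constant to a function $f$ on $\mathbb R^r$ with $|f|\le T$.

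By (3.1), $E[f_0(\varphi_0)S]=\int\psi\,dP^*$. Since $ES^2=1$ and $Ef_0(\varphi_0)^4\le3\|g\|_\infty^4$,

$$\big|E[(f-f_0)(\varphi_0)S]\big|\le2T\Pr(\varphi_0\notin\mathcal X_r)^{1/2}+\sqrt3\,\|g\|_\infty^2/T.$$

Put $\underline\kappa=\liminf_r\kappa_r$, and suppose that it is finite. In (3.2), let $r\to\infty$, then $T\to\infty$, and then $s\downarrow\|\psi\|_{L^2(P)}$. We obtain

$$\int\psi\,dP^*\le\underline\kappa\,\|\psi\|_{L^2(P)}\qquad\text{for all }\psi\in C_c^\infty(\mathbb R).$$

By the Riesz representation theorem, $P^*=\tau P$ with $\|\tau\|_{L^2(P)}\le\underline\kappa$. This proves (a).

*Step 3: the remaining claims.* Since $\int\tau\,dP=1$, we have $\kappa(P)=1$ exactly when $P^*=P$. By (3.1), this is Stein's characterization of the standard normal law, which proves (b).

Finally, suppose that distinct points of the support of $P$ are at least $h$ apart. For $x,y\in(\operatorname{supp}P)^r$, we have $\sum_i|x_i-y_i|\le|x-y|^2/h$. Hence $f(x)=[r^{-1/2}\sum_ix_i]_1$ satisfies

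$$|f(x)-f(y)|\le\min\Big(2,\frac{|x-y|^2}{h\sqrt r}\Big)\le\Big(\frac2{h\sqrt r}\Big)^{1/2}|x-y|.$$

Extend $f$ and apply (3.2). The quantity $E([S]_1S)$ is positive for every $r$, and it has a positive limit by the central limit theorem. The lower bound in (c) follows. □

For uniform dither, $\tau(x)=(3-x^2)/2$, so $\kappa(P)=\sqrt{6/5}$. A bounded dither can therefore come within ten percent of the optimum for every filter length.

### 3.2. A finite-time bound

We next show that a block AF algorithm reaches the bias level quickly. Let $u_n=\mathcal T(\xi_n)$, where the $\xi_n$ are i.i.d. standard normal and $\mathcal T$ is $\lambda$-Lipschitz. Assume that the law $P$ of $u_n$ has mean zero and unit variance, which forces $\lambda\ge1$. Gaussian and uniform dithers have this form.

Block $k$ uses $B+r-1$ new inputs and the $B$ regressors contained in them. With $j$ ranging over these regressors, define

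$$\theta_{k+1}=\theta_k+\frac\varepsilon B\sum_j\varphi_j(e_j-\bar e),\qquad e_j=y_j-\varphi_j'\theta_k.\tag{3.3}$$

A bar denotes an average over the block. Subtracting $\bar e$ plays the role of the intercept.

**THEOREM 3.2.** *Assume (A1) and (A2). There is an absolute constant $C$ with the following property. If $B\ge r$, $0<\varepsilon\le1$, and $\beta=C\lambda^2(\log r)\sqrt{r/B}<1$, then for every deterministic $\theta_0$,*

$$E\|\theta_k-\theta_*\|_H\le(1-\varepsilon(1-\beta))^k\|\theta_0-\theta_*\|_H+\frac{\kappa(P)\delta+\beta(\delta+\sigma)}{1-\beta}.$$

*Proof.* Condition on $\theta_k$, which is independent of block $k$. Put

$$D_j=\Delta(\varphi_j)-E\Delta(\varphi_j)+\varphi_j'(\theta_*-\theta_k).$$

These variables are centered, and they are the output of a mismatch in $\mathcal D(\gamma)$, where $\gamma=\delta+\|\theta_k-\theta_*\|_H$. Since $E\varphi_jD_j=b(\Delta)+\theta_*-\theta_k$,

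$$\theta_{k+1}-\theta_*=(1-\varepsilon)(\theta_k-\theta_*)+\varepsilon b(\Delta)+\varepsilon w,\tag{3.4}$$

where

$$w=\frac1B\sum_j(\varphi_jD_j-E\varphi_jD_j)+\frac1B\sum_j\varphi_j\zeta_j-\bar\varphi(\bar D+\bar\zeta).$$

We use the Maurey–Pisier inequality [13]. It states that a locally Lipschitz function $X$ of a standard Gaussian vector satisfies

$$\|X-EX\|_p\le C\sqrt p\,\big\||\nabla X|\big\|_p,\qquad p\ge2.\tag{3.5}$$

Fix $\omega$. Put $z_j=G_{\varphi_j}(\omega)$ and $W_i=\sum_je^{-\mathrm i(j-i)\omega}D_j$, where the sum runs over the $j$ in the block with $0\le j-i<r$. Lemma 2.1(a) and (3.5) give

$$\|z_j\|_p\le C\lambda\sqrt{pr},\qquad\|W_i\|_p\le C\lambda\gamma\sqrt{pr}.$$

There are at most $2B$ indices $i$. By Minkowski's inequality, the $L^p$ norms of $|z|$ and $|W|$ are at most $C\lambda\sqrt{prB}$ and $C\lambda\gamma\sqrt{prB}$, respectively.

The map $\xi\mapsto(D_j)_j$ is $\lambda\gamma$-Lipschitz. The product rule therefore gives

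$$\Big|\nabla_\xi\sum_jz_jD_j\Big|\le\lambda|W|+\lambda\gamma|z|\quad\text{almost everywhere}.$$

By (3.5), the first term of $w$ contributes at most $C\lambda^2p\gamma\sqrt{r/B}$ to $\|G_w(\omega)\|_p$. Conditioning on the inputs bounds the contribution of the second term by $C\lambda p\sigma\sqrt{r/B}$. For the third term, (3.5) gives

$$\|\bar z\|_{2p}\le C\lambda r\sqrt{p/B},\qquad\|\bar D+\bar\zeta\|_{2p}\le C(\lambda\gamma+\sigma)\sqrt{p/B}.$$

Since $B\ge r$, we conclude that $\|G_w(\omega)\|_p\le C\lambda^2p(\gamma+\sigma)\sqrt{r/B}$.

Take $p=2+\log r$ and apply Lemma 2.1(d) with $M=16r$. Because $(8r)^{1/p}\le C$, we get $E(\|w\|_H\mid\theta_k)\le\beta(\gamma+\sigma)$. Substitute this bound and Theorem 3.1(a) into (3.4), and iterate. □

## 4. Time complexity under limited input resolution

The bias in Theorem 3.1(c) could conceivably be removed by a better estimator or a better input. We now allow both. For an integer $L\ge1$, let

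$$\mathcal A_L=\{-1+2j/L:0\le j\le L\},$$

and let $\mathcal A_\infty=[-1,1]$. Binary inputs correspond to $L=1$.

A *procedure* first chooses $u_{2-r},\dots,u_0$. For $n=1,\dots,N$, it chooses $u_n$ using past outputs and private random numbers, and then observes $y_n$. Finally, it returns an estimate $\hat\theta$. It *guarantees* the error $\rho$ if

$$\Pr(\|\hat\theta-\theta_*\|_H\le\rho)\ge3/4\quad\text{for all }\theta_*\in\mathbb R^r,\ \Delta\in\mathcal D(\delta).$$

Let $\mathcal R(N,L)$ be the infimum of the errors guaranteed by procedures with inputs in $\mathcal A_L$.

No finite error can be guaranteed when $N<r$. Indeed, take $\Delta=0$ and a prior $N(0,t^2I)$ on $\theta_*$. The posterior keeps variance $t^2$ in a direction orthogonal to all the regressors, and $t$ is arbitrary.

**THEOREM 4.1.** *Assume (A1) and (A2), and let $1\le L\le\infty$. For $N\ge r$,*

$$\mathcal R(N,L)\ge c\Big[\delta+\delta\Big(\frac{r^2}{NL^2}\Big)^{1/4}+\sigma\Big(\frac rN\Big)^{1/2}\Big].\tag{4.1}$$

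*For $N\ge Cr\log r$,*

$$\mathcal R(N,L)\le C\Big[\delta+\delta\Big(\frac{r^2\log r}{NL^2}\Big)^{1/4}+\sigma\Big(\frac{r\log r}N\Big)^{1/2}\Big].\tag{4.2}$$

*The upper bound is attained with a nonadaptive random input, without knowledge of $\delta$ or $\sigma$.*

### 4.1. The lower bound

Call $(\theta_*,\Delta)=(0,0)$ the *null system*. The next lemma hides a large linear term behind a small mismatch.

**LEMMA 4.2.** *Let $x\mapsto\eta'x$ be $\Lambda$-Lipschitz on $\mathcal X\subset\mathbb R^r$. Suppose that a procedure, when run on the null system, keeps $\varphi_1,\dots,\varphi_N$ in $\mathcal X$ with probability at least $0.9$. If it guarantees $\rho$, then*

$$\rho\ge\frac{\delta\|\eta\|_H}{2\Lambda\sqrt r}.$$

*Proof.* Put $\theta=\delta\eta/(\Lambda\sqrt r)$. By Lemma 2.1(c), some $\Delta\in\mathcal D(\delta)$ satisfies $\theta'x+\Delta(x)=0$ on $\mathcal X$. Run the procedure on $(\theta,\Delta)$ and on the null system, with the same noise and random numbers. By induction on $n$, the two runs coincide whenever the null run stays in $\mathcal X$. With probability at least $0.9-\frac14-\frac14>0$, a single estimate is then within $\rho$ of both $0$ and $\theta$. □

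We apply the lemma to narrowband filters. Let $q=\lceil r/2\rceil$. For $0\le l<q$, define

$$x_n=(u_n,\dots,u_{n-q+1})',\qquad c_l(n)=q^{-1/2}\sum_{k=0}^{q-1}e^{-2\pi ikl/q}u_{n-k}.$$

Parseval's identity gives $\sum_l|c_l(n)|^2=|x_n|^2$. Since $2q-1\le r$, there is a vector $w_l\in\mathbb C^r$ such that, with $'$ denoting the plain transpose,

$$w_l'\varphi_n=\frac1q\sum_{j=0}^{q-1}e^{-2\pi ijl/q}c_l(n-j).\tag{4.3}$$

Its entries are $q^{-3/2}t_ke^{-2\pi ikl/q}$, where $0\le t_k\le q$ and $\sum_kt_k=q^2$. In particular, $G_{w_l}(-2\pi l/q)=\sqrt q$. Hence the real or the imaginary part of $w_l$, denoted by $\eta_l$, satisfies

$$\|\eta_l\|_H\ge\sqrt q/2,\qquad\max_k|\eta_l^{(k)}|\le q^{-1/2}.\tag{4.4}$$

*Proof of (4.1).* It suffices to establish each of the three terms separately. The term $\delta$ was obtained in section 2.1.

Fix a procedure that guarantees $\rho$, and let $E_0$ denote expectation under the null system. Put $Q_l=\sum_{n=2-q}^N|c_l(n)|^2$. Since $|u_n|\le1$, we have $\sum_lQ_l\le2Nq$. Choose $l$ with $E_0Q_l\le2N$, and write $\eta=\eta_l$. By (4.3) and the Cauchy–Schwarz inequality,

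$$\max_{1\le n\le N}|\eta'\varphi_n|^2\le Q_l/q,\qquad\sum_{n=1}^N|\eta'\varphi_n|^2\le Q_l.\tag{4.5}$$

Suppose that $L<\infty$. Set $T=(20N/q)^{1/2}$ and $\mathcal X=\{x\in\mathcal A_L^r:|\eta'x|\le T\}$. By Markov's inequality, the null run stays in $\mathcal X$ with probability at least $0.9$. Distinct levels are at least $2/L$ apart. Thus, for $x,y\in\mathcal X$,

$$|\eta'(x-y)|\le\min\Big(2T,\frac{L|x-y|^2}{2\sqrt q}\Big)\le\Big(\frac{TL}{\sqrt q}\Big)^{1/2}|x-y|.\tag{4.6}$$

Lemma 4.2 applies with $\Lambda=(20NL^2/q^2)^{1/4}$. Together with (4.4), it gives the second term of (4.1).

For the third term, let $\sigma>0$. Compare the null system with the system $\theta_*=\sigma\eta/(2\sqrt N)$, $\Delta=0$. By the chain rule and (4.5), the Kullback–Leibler divergence of the null law of the experiment from the alternative law is at most $E_0Q_l/(8N)\le1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. If $\|\theta_*\|_H>2\rho$, the event $\{\|\hat\theta\|_H\le\rho\}$ would show that this distance is at least $1/2$. Hence $\rho\ge\sigma\sqrt q/(8\sqrt N)$. □

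White inputs of low resolution are much worse than the best inputs of that resolution.

**COROLLARY 4.3.** *Let $L<\infty$, and let the inputs be i.i.d. on $\mathcal A_L$ with mean zero. Any estimator that guarantees $\rho$ satisfies*

$$\rho\ge\frac\delta2\Big(\frac r{2L^2\log(20N)}\Big)^{1/4}.$$

*In particular, for $\delta>0$, error $K\delta$ requires $N\ge\frac1{20}\exp\{r/(32K^4L^2)\}$.*

*Proof.* Take $\eta=r^{-1/2}(1,\dots,1)'$, so that $\|\eta\|_H=\sqrt r$, and take $T^2=2\log(20N)$. Hoeffding's inequality gives $\Pr(|\eta'\varphi_n|>T)\le1/(10N)$. Apply Lemma 4.2, using (4.6) with $r$ in place of $q$. □

### 4.2. The upper bound

We excite one frequency band at a time with a clipped and rounded Gaussian signal. Periodic excitation and frequency-response ratios are standard tools [12]. The point here is to choose the bandwidth so that rounding does not let the mismatch imitate a linear response.

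Set $a=1/60$, $M=2a^{-4}r$, and $\omega_l=2\pi l/M$ for $1\le l<M/2$. Let $h=2/L$. Fix integers $1\le m\le r$ and $t\ge1$. Partition the indices $l$ into at most $M/m$ bands, each of size at most $m$.

For a band $I$, draw independent standard normal variables $\xi_l^1,\xi_l^2$ and form

$$g_n=\frac a{\sqrt m}\sum_{l\in I}(\xi_l^1\cos\omega_ln+\xi_l^2\sin\omega_ln),\qquad1\le n\le M.$$

Then $\operatorname{Var}g_n\le a^2$. Moreover, $g=sO\xi$, where $O$ is an isometry and

$$s=a\sqrt{M/(2m)}\ge1/a.$$

Put $z_n=[g_n]_1$. With independent $d_n$ uniform on $[0,1)$, set

$$u_n=-1+h\lfloor(z_n+1)/h+d_n\rfloor\in\mathcal A_L.$$

For $L=\infty$, set $u_n=z_n$. In both cases $E(u_n\mid\xi)=z_n$.

Apply $u$ for $t+1$ periods, discard the first period of output, and average the remaining $t$ periods. Let $U_l$ and $Y_l$ be the unitary discrete Fourier coefficients of the input and of this average. Then

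$$Y_l=G_{\theta_*}(\omega_l)U_l+F_l(u)+Z_l,\qquad E|Z_l|^2=\sigma^2/t.\tag{4.7}$$

Here $F_l(u)$ is the Fourier coefficient of the periodic mismatch output. It is $\delta$-Lipschitz on $\mathbb R^M$ by Lemma 2.1(b).

A *trial* performs this experiment twice, independently, with inputs $u$ and $\tilde u$. For each $l\in I$, it returns

$$\Gamma_l=(Y_l-\tilde Y_l)/(U_l-\tilde U_l).\tag{4.8}$$

We set $\Gamma_l=0$ if the denominator vanishes.

**LEMMA 4.4.** *For each $l\in I$, with probability at least $0.8$,*

$$|\Gamma_l-G_{\theta_*}(\omega_l)|\le C\Big[\delta+\delta\frac{m^{1/4}}{\sqrt L}+\sigma\sqrt{\frac m{tr}}\Big].\tag{4.9}$$

*Proof.* By (4.7), the error equals $(F_l(u)-F_l(\tilde u)+Z_l-\tilde Z_l)/(U_l-\tilde U_l)$.

*The denominator.* Decompose $u=g+(z-g)+(u-z)$. The $l$th Fourier coefficient of $g-\tilde g$ has squared modulus distributed as $s^2\chi_2^2$. Its modulus is therefore below $s/3$ with probability at most $1/18$.

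By the Gaussian Poincaré inequality, the $l$th coefficient of $z-g$ has variance at most

$$s^2M^{-1}\sum_n\Pr(|g_n|>1)\le s^2a^2.$$

Given $\xi$, the coefficient of $u-z$ has mean zero and variance at most $h^2/4\le1\le s^2a^2$. These two terms together contribute to $U_l-\tilde U_l$ a variable with second moment at most $4s^2a^2$. Its modulus exceeds $s/6$ with probability at most $144a^2=0.04$. Hence

$$\Pr(|U_l-\tilde U_l|\ge s/6)\ge0.9.\tag{4.10}$$

*The numerator.* Let $f$ be the real or the imaginary part of $F_l$, and put $\Phi(\xi)=E(f(u)\mid\xi)$. Given $\xi$, the $u_n$ are independent, and each takes values in a set of diameter at most $h$. Lemma 2.2(a) gives

$$\operatorname{Var}(f(u)\mid\xi)\le\delta^2h^2\sqrt M.$$

To bound the variance of $\Phi$, round the signals associated with $\xi$ and $\xi^\circ$ using the same $d_n$. For $h>0$, the variable $|u_n-u_n^\circ|/h$ has mean $\nu=|z_n-z_n^\circ|/h$ and takes values in $\{\lfloor\nu\rfloor,\lceil\nu\rceil\}$. Its second moment is therefore at most $\nu^2+\nu$. Summing over $n$ gives

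$$E|u-u^\circ|^2\le|z-z^\circ|^2+h\sqrt M\,|z-z^\circ|,$$

which also holds for $h=0$. Since $|z-z^\circ|\le s|\xi-\xi^\circ|$,

$$|\Phi(\xi)-\Phi(\xi^\circ)|\le\delta s|\xi-\xi^\circ|+\delta(hs\sqrt M)^{1/2}|\xi-\xi^\circ|^{1/2}.$$

Lemma 2.2(b) now yields

$$\operatorname{sd}f(u)\le\delta\big[s+(hs\sqrt M)^{1/2}+hM^{1/4}\big]\le C\delta s\big(1+m^{1/4}/\sqrt L\big).$$

The last step uses the definition of $s$ and the inequalities $m\le M$ and $L\ge1$.

The numerator is a difference of two independent copies, so it has mean zero. By Chebyshev's inequality, its modulus is at most $C[\delta s(1+m^{1/4}/\sqrt L)+\sigma/\sqrt t]$ with probability at least $0.9$. Combine this with (4.10). □

*Proof of (4.2).* Perform $k=\lceil6\log(2M)\rceil$ independent trials for each band. Form $\hat G_l$ from the medians of the real and imaginary parts of the resulting values $\Gamma_l$.

By Hoeffding's inequality, for a given $l$, more than half of the trials satisfy (4.9) except with probability $e^{-0.18k}\le1/(2M)$. Hence, with probability at least $3/4$, every $\hat G_l$ satisfies (4.9) with an extra factor $\sqrt2$.

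Choose $\hat\theta$ to minimize $\max_l|G_\theta(\omega_l)-\hat G_l|$. Lemma 2.1(d) gives

$$\|\hat\theta-\theta_*\|_H\le4\max_l|\hat G_l-G_{\theta_*}(\omega_l)|.\tag{4.11}$$

The number of observations is at most $2k(t+1)M^2/m\le C_1tr^2(\log r)/m$, for an absolute constant $C_1$. Suppose that $N\ge C_1r\log r$, and put $x=C_1r^2(\log r)/N$, so that $x\le r$. If $x\ge1$, take $m=\lceil x\rceil$ and $t=1$. Otherwise take $m=1$ and $t=\lfloor1/x\rfloor$. In both cases at most $N$ observations are used, $m\le1+x$, and $m/t\le2x$. Substitution in (4.9) proves (4.2). □

## 5. Deterministic inputs

High resolution does not suffice without randomization. The following theorem covers every fixed test signal, including multisines and pseudorandom sequences with a fixed seed.

**THEOREM 5.1.** *Assume (A1), and let $\sigma=0$.*

(a) *Suppose that a deterministic procedure, possibly adaptive and with arbitrary real inputs, guarantees $\rho$ using $N\ge r$ observations. Then*

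$$\rho\ge\frac{c\,\delta r}{\sqrt N(\log N)^{3/2}}.$$

(b) *For $N\ge Cr$, a fixed input in $[-1,1]$ guarantees error $C\delta(1+r/\sqrt N)$.*

(c) *For $N\ge Cr^2$, a fixed binary input guarantees error $8\delta$.*

The difficulty in (a) comes from time invariance. A procedure may compare any two of its regressors, and two close regressors constrain the mismatch strongly. We must find one frequency that is poorly excited by all the roughly $N^2$ differences, at every amplitude scale.

The next lemma replaces this condition on pairs by a weight attached to each point. Its rank weights and ball-growth argument adapt ideas from least-element lists and distance oracles [4, 15].

**LEMMA 5.2.** *Let $x_1,\dots,x_J\in\mathbb C^q$, and let $c_l(n)$ be the coordinates of $x_n$ in an orthonormal basis. There are numbers $a_l(n)\ge0$ such that $\sum_la_l(n)^2\le1+\log J$ for every $n$, and*

$$|c_l(n)-c_l(m)|\le\sqrt e\,(1+2\log J)\,|x_n-x_m|\,(a_l(n)+a_l(m))$$

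*for all $l,n,m$.*

*Proof.* Let $\pi_n(j)=\#\{i:|x_i-x_n|\le|x_j-x_n|\}$, and define

$$a_l(n)^2=\sum_{j:\,x_j\ne x_n}\frac{|c_l(j)-c_l(n)|^2}{\pi_n(j)\,|x_j-x_n|^2}.$$

The $k$th nearest point to $x_n$ has $\pi_n\ge k$. Parseval's identity therefore gives $\sum_la_l(n)^2\le\sum_{k\le J}1/k\le1+\log J$.

Let $d=|x_n-x_m|>0$, and put $V_i=\{j:|x_j-x_n|\le2id\}$. Since $1\le\#V_i\le J$, there is an integer $0\le i\le\log J$ with $\#V_{i+1}\le e\,\#V_i$.

Every $j\in V_i$ satisfies $|x_j-x_m|\le(2i+1)d$. The ball of this radius about $x_m$ contains only points indexed by $V_{i+1}$. Thus $\pi_m(j)\le e\,\#V_i$, and consequently

$$\frac1{\#V_i}\sum_{j\in V_i}|c_l(j)-c_l(m)|^2\le e(2i+1)^2d^2a_l(m)^2.$$

The same bound holds with $n$ in place of $m$, because $\pi_n(j)\le\#V_i$. The triangle inequality in $\ell^2(V_i)$ completes the proof. □

*Proof of Theorem 5.1.* For (a), run the procedure on the null system. This produces a deterministic input. Apply Lemma 5.2 to the $J=N+q-1\le2N$ short windows $x_n$ of section 4.1 and their Fourier coordinates. Some $l$ satisfies

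$$\sum_na_l(n)^2\le J(1+\log J)/q.$$

For $0\le j<q$, we have $|x_{n-j}-x_{m-j}|\le|\varphi_n-\varphi_m|$. Using (4.3), Lemma 5.2, and the Cauchy–Schwarz inequality, we obtain for $1\le n,m\le N$

$$\begin{aligned}|\eta_l'(\varphi_n-\varphi_m)|&\le C(\log N)\,|\varphi_n-\varphi_m|\,\frac1q\sum_{j=0}^{q-1}\big(a_l(n-j)+a_l(m-j)\big)\\&\le\frac{C\sqrt N(\log N)^{3/2}}q\,|\varphi_n-\varphi_m|.\end{aligned}$$

Lemma 4.2 with $\mathcal X=\{\varphi_1,\dots,\varphi_N\}$, together with (4.4), proves (a).

For (b) and (c), use $M=16r$, $t=1$, and one evaluation of (4.8) per band. By (4.7), the error at $\omega_l$ is at most $\delta|u-\tilde u|/|U_l-\tilde U_l|$.

For (b), take $u_n=m^{-1}\sum_{l\in I}\cos\omega_ln$ and $\tilde u=0$. Then $U_l=\sqrt M/(2m)$ and $|u|\le\sqrt{M/(2m)}$, so the error is at most $\delta\sqrt{2m}$. At most $C_2r^2/m$ observations are used, for an absolute constant $C_2$. Take $m=\lceil C_2r^2/N\rceil$ and apply (4.11).

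For (c), take $m=1$, $u_n=\operatorname{sign}(\cos\omega_ln)$ with $\operatorname{sign}0=1$, and $\tilde u=-u$. Then

$$\operatorname{Re}U_l\ge M^{-1/2}\sum_n\cos^2\omega_ln=\sqrt M/2,\qquad|u-\tilde u|=2\sqrt M.$$

The error at each grid frequency is at most $2\delta$, and (4.11) gives (c). □

## 6. Ramifications and further remarks

### 6.1. Regulation

The amplification in Theorem 3.1 can destabilize a loop for arbitrarily small mismatch.

*Example 6.1.* Let $\theta_*=e_1$, $\sigma=0$, and $0<\delta<1/3$. After identification, put $\hat G=G_{\theta_b}(0)$ and regulate the output to zero by

$$u_{n+1}=u_n-y_n/\hat G.$$

With standard Gaussian dither, Theorem 3.1 gives $|\hat G-1|\le\delta$. The closed loop is

$$u_{n+1}=(1-1/\hat G)u_n-\Delta(\varphi_n)/\hat G.$$

Its right side has incremental gain at most $2\delta/(1-\delta)<1$. By Lemma 2.1(b), it has a constant equilibrium. The small-gain theorem then gives $y_n\to0$, for every $r$ and every $\Delta\in\mathcal D(\delta)$.

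Now use symmetric binary dither. Let $r$ be even, and consider the trimmed root-mean-square filter

$$\Delta(x)=-\delta\Big(\frac1r\min_{\#I=r/2}\sum_{i\in I}(x_i+1)^2\Big)^{1/2}.$$

This is $-\delta/\sqrt r$ times the distance from $x$ to a set, so it belongs to $\mathcal D(\delta)$. On binary inputs it equals $-\delta(2\Sigma_+/r)^{1/2}$, where $\Sigma=\sum_ix_i$. By the central limit theorem, with $Z$ standard normal,

$$\hat G=1-\big(\sqrt2\,EZ_+^{3/2}+o(1)\big)\delta r^{1/4},\qquad\sqrt2\,EZ_+^{3/2}\approx0.608.$$

Hence $\hat G<0$ for large $r$. Start the loop from the constant history $u=1$. By induction, $u_n$ increases and $y_n\ge(1-\sqrt2\,\delta)u_n$. Thus $u_n$ diverges geometrically.

### 6.2. The role of incremental gain

The benefit of randomization disappears if only an ordinary gain bound is known.

**PROPOSITION 6.2.** *Let $\sigma=0$, and replace (A1) by the condition that $\sum_n\Delta(\varphi_n)^2\le\delta^2\sum_nu_n^2$ for all finitely supported $u$. For $N\ge Cr$, the minimax error over all randomized adaptive procedures with real inputs has order $\delta(1+r/\sqrt N)$.*

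*Proof.* The procedure of Theorem 5.1(b) compares only with the zero input, so its upper bound still holds. The lower bound $\delta$ is unchanged.

Put $\tilde Q_l=\sum_{n=2-q}^N|c_l(n)|^2/|x_n|^2$, with $0/0=0$. Then $\sum_l\tilde Q_l\le2N$, so some $l$ has $E_0\tilde Q_l\le2N/q$. Let $\Lambda=\sqrt{20N}/q$. By (4.3) and Markov's inequality, with probability at least $0.9$ the null run satisfies

$$|\eta_l'\varphi_n|\le(\tilde Q_l/q)^{1/2}|\varphi_n|\le\Lambda|\varphi_n|\quad\text{for all }1\le n\le N.$$

Take $\theta=\delta\eta_l/(\Lambda\sqrt r)$ and $\Delta(x)=-[\theta'x]_{\delta|x|/\sqrt r}$. This mismatch satisfies the gain condition, and it cancels $\theta'x$ whenever $|\eta_l'x|\le\Lambda|x|$. The coupling in Lemma 4.2 gives $\rho\ge\|\theta\|_H/2\ge c\delta r/\sqrt N$. □

### 6.3. Concluding remarks

Under an incremental gain bound, the distribution of the dither determines the worst-case bias of the AF algorithm. The resolution and randomness of the input determine, up to logarithms, how fast any procedure can approach the irreducible error.

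Several questions remain open. We have not closed the logarithmic gaps in Theorems 4.1 and 5.1, and we have not optimized the constants. Theorem 3.2 concerns the block algorithm, and we have not proved a comparable finite-time bound for the sample-by-sample recursion. Finally, the mismatch here has the same finite memory as the filter. Fading memory and identification under a prescribed feedback law require further work.

## References

[1] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

[2] J. J. Bussgang, *Crosscorrelation functions of amplitude-distorted Gaussian signals*, Tech. Report 216, MIT Research Laboratory of Electronics, 1952.

[3] N. Chatzikiriakos and A. Iannelli, *Finite-sample LTI system identification from a misspecified finite model set*, arXiv:2610.40387, 2026.

[4] E. Cohen, *Size-estimation framework with applications to transitive closure and reachability*, J. Comput. System Sci., 55 (1997), pp. 441–453.

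[5] T. A. Courtade, M. Fathi, and A. Pananjady, *Existence of Stein kernels under a spectral gap, and discrepancy bounds*, Ann. Inst. Henri Poincaré Probab. Stat., 55 (2019), pp. 777–790.

[6] M. A. Dahleh, T. V. Theodosopoulos, and J. N. Tsitsiklis, *The sample complexity of worst-case identification of FIR linear systems*, Systems Control Lett., 20 (1993), pp. 157–166.

[7] M. Enqvist and L. Ljung, *Linear approximations of nonlinear FIR systems for separable input processes*, Automatica, 41 (2005), pp. 459–473.

[8] B. G. Fitzpatrick, G. Yin, and L. Y. Wang, *Robustness, weak stability, and stability in distribution of adaptive filtering algorithms under model mismatch*, Multiscale Model. Simul., 9 (2011), pp. 183–207.

[9] L. Goldstein and G. Reinert, *Stein's method and the zero bias transformation with application to simple random sampling*, Ann. Appl. Probab., 7 (1997), pp. 935–952.

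[10] O. Granichin, *Linear regression and filtering under nonstandard assumptions (arbitrary noise)*, IEEE Trans. Automat. Control, 49 (2004), pp. 1830–1837.

[11] K. J. Harrison, J. A. Ward, and D. K. Gamble, *Sample complexity of worst-case $H^\infty$-identification*, Systems Control Lett., 27 (1996), pp. 255–260.

[12] R. Pintelon and J. Schoukens, *System Identification: A Frequency Domain Approach*, 2nd ed., Wiley–IEEE Press, 2012.

[13] G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, in Probability and Analysis, Lecture Notes in Math. 1206, Springer, Berlin, 1986, pp. 167–241.

[14] K. Poolla and A. Tikku, *On the time complexity of worst-case system identification*, IEEE Trans. Automat. Control, 39 (1994), pp. 944–950.

[15] M. Thorup and U. Zwick, *Approximate distance oracles*, J. ACM, 52 (2005), pp. 1–24.

[16] S. Tu, R. Boczar, A. Packard, and B. Recht, *Non-asymptotic analysis of robust control from coarse-grained identification*, arXiv:1707.04791, 2017.

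[17] H. K. Wong, J. Schoukens, and K. R. Godfrey, *Analysis of best linear approximation of a Wiener–Hammerstein system for arbitrary amplitude distributions*, IEEE Trans. Instrum. Meas., 61 (2012), pp. 645–654.

[18] S. Zabolotnii, *Exact computation of non-Gaussian mismatch penalties in Wiener–Hermite cross-correlation identification*, arXiv:2607.14699, 2026.

[19] G. Zames, L. Lin, and L. Y. Wang, *Fast identification $n$-widths and uncertainty principles for LTI and slowly varying systems*, IEEE Trans. Automat. Control, 39 (1994), pp. 1827–1838.
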